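# Sample-and-Descend: A Short Proof for Learning-Augmented $k$-Median Clustering in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheng, Song, Mo, and Ding (2026) showed that, given predicted labels of error rate $\alpha<1/2$, Euclidean $k$-median can be approximated within $1+\frac{6\alpha-4\alpha^2+\epsilon\alpha}{(1-\alpha)(1-2\alpha)}$, with probability $1-\delta$, in time $2^{O(1/(\alpha\epsilon)^4)}nd\log\frac k\delta$. We give a short, self-contained proof of this guarantee by replacing their grid search with subgradient descent from a random point of each predicted cluster. The analysis uses the triangle inequality, Markov's inequality, and the expansion of a square. It also lowers the ratio to $1+\frac{(4+\epsilon)\alpha}{1-2\alpha}$ and the running time to $O((\alpha\epsilon)^{-3}nd\log\frac k\delta)$.

## 1 Introduction

Given $n$ points in $\mathbb R^d$, the *$k$-median* problem asks for $k$ centers that minimize the total distance from the points to their nearest centers. Its objective tolerates outliers much better than that of $k$-means. We use this tolerance to handle wrongly labeled points.

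**Learning-augmented algorithms.** In the model of Ergun et al. (2022), the input comes with a predicted clustering that agrees with an optimal one up to an error rate $\alpha$. Nguyen, Chaturvedi, and Nguyen (2023) handled every $\alpha<1/2$ in nearly linear time. Huang et al. (2025) lowered the ratio with a grid search whose cost is exponential in $d$. Cheng et al. (2026, Theorem 2.1) reached the same ratio in time linear in $n$ and $d$ by placing the grid in the span of a random sample. Their proof relies on a subspace theorem of Bădoiu, Har-Peled, and Indyk (2002) and a cost estimator of Kumar, Sabharwal, and Sen (2010). It then analyzes a selection rule that discards a different set of far points for each candidate center.

Working in finite metrics, Fan and Shin (2025) showed that the *exact* medians of the predicted clusters have ratio $1+\frac{4\alpha}{1-2\alpha}$. This does not by itself give a linear-time Euclidean algorithm. In $\mathbb R^d$ the median must be approximated, and a multiplicative approximation is insufficient, because one distant mislabeled point can make the cost of a predicted cluster arbitrarily larger than the optimum. The question is therefore: *can the median of a predicted cluster be found in linear time, with an error that is small relative to the unknown cost of the true cluster?*

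| Method | Approximation ratio | Time complexity |
|---|---|---|
| Nguyen et al. (2023) | $1+\frac{7\alpha+10\alpha^2-10\alpha^3}{(1-\alpha)(1-2\alpha)}$ | $\tilde O(\frac{1}{1-2\alpha}nd\log^3n\log^2\frac k\delta)$ |
| Huang et al. (2025) | $1+\frac{(6+\epsilon)\alpha-4\alpha^2}{(1-\alpha)(1-2\alpha)}$ | exponential in $d$ |
| Fan and Shin (2025) | $1+\frac{4\alpha}{1-2\alpha}$ | requires exact medians |
| Cheng et al. (2026) | $1+\frac{(6+\epsilon)\alpha-4\alpha^2}{(1-\alpha)(1-2\alpha)}$ | $2^{O(1/(\alpha\epsilon)^4)}nd\log\frac k\delta$ |
| This paper | $1+\frac{(4+\epsilon)\alpha}{1-2\alpha}$ | $O((\alpha\epsilon)^{-3}nd\log\frac k\delta)$ |

*Table 1: Guarantees for error rate $0<\alpha<1/2$, accuracy $\epsilon$, and failure probability $\delta$.*

**Our key ideas and main contributions.** Sample a point $y$ from a predicted cluster, and add up its distances to the nearer half of that cluster. With constant probability, this sum is at most five times the cost of the true cluster. If the sum is much smaller than that cost, then $y$ is already a good center. Otherwise, the sum supplies a step size with which subgradient descent reaches a good center quickly.

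This observation replaces the subspace theorem, the cost estimator, the enumeration of subsets and scales, and the grids. Moreover, all candidates can be compared on the whole predicted cluster, so the cost analysis takes only a few lines. We obtain the guarantee of Cheng et al. under the same hypotheses, with a better ratio and running time. The simplification comes from changing the algorithm, and we do not reanalyze their grid procedure.

### 1.1 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and set $\mathtt{Cost}(P,C)=\sum_{p\in P}\min_{c\in C}\|p-c\|$, abbreviated to $\mathtt{Cost}(P,c)$ when $C=\{c\}$. The input $X\subset\mathbb R^d$ has $n$ points. Let $X_1^*,\dots,X_k^*$ be an optimal clustering with centers $c_1^*,\dots,c_k^*$, and put $\mathtt{OPT}_i=\mathtt{Cost}(X_i^*,c_i^*)$ and $\mathtt{OPT}=\sum_i\mathtt{OPT}_i$. Arithmetic operations, square roots, and uniform samples have unit cost. Logarithmic factors in running times are understood to be at least $1$.

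**Definition 1.1 (learning-augmented $k$-median clustering).** An instance with error rate $\alpha$ consists of $X$ and a partition $\tilde X_1,\dots,\tilde X_k$ of $X$ such that, for all $i$,
$$|\tilde X_i\cap X_i^*|\ge(1-\alpha)\max(|\tilde X_i|,|X_i^*|).$$
The task is to find $k$ centers $C$ with small $\mathtt{Cost}(X,C)$.

Throughout, $\alpha<1/2$. If $\tilde X_i$ is empty then so is $X_i^*$, so we may assume that all clusters are nonempty.

For a finite nonempty set $P$, define
$$g_P(x)=\frac1{|P|}\sum_{p\in P}u_p(x),$$
where $u_p(x)=\frac{x-p}{\|x-p\|}$ for $x\ne p$, and $u_p(p)=0$. The next proposition is the standard inequality of the subgradient method (Shor 1985).

**Proposition 1.1.** *Let $x,c\in\mathbb R^d$, $\lambda\ge0$, and $x'=x-\lambda g_P(x)$. Then*
$$\|x'-c\|^2\le\|x-c\|^2-2\lambda\,\frac{\mathtt{Cost}(P,x)-\mathtt{Cost}(P,c)}{|P|}+\lambda^2 .$$

*Proof.* Since $\|u_p(x)\|\le1$, we have $\|g_P(x)\|\le1$ and
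$$\langle u_p(x),x-c\rangle=\|x-p\|+\langle u_p(x),p-c\rangle\ge\|x-p\|-\|p-c\|.$$
Average over $p\in P$, and substitute into $\|x'-c\|^2=\|x-c\|^2-2\lambda\langle g_P(x),x-c\rangle+\lambda^2\|g_P(x)\|^2$. ∎

### 1.2 Other related work

**Robustness of the median.** Barak, Gupta, and Talgam-Cohen (2024) proved that replacing an $\alpha$ fraction of a point set leaves its exact median a $(1+\frac{4\alpha}{1-2\alpha})$-approximation for the original set. Fan and Shin (2025, Section 3.1) proved this bound for predicted clusters. Our Lemma 2.3 condenses their argument and allows an additive error.

**Geometric median algorithms.** Cohen et al. (2016, Appendix C) approximate the median by stochastic subgradient descent, with a starting point and a scale obtained by sampling. Kumar, Sabharwal, and Sen (2010) use the idea that a sampled point either is a good center or reveals the scale of the cost. Nguyen, Chaturvedi, and Nguyen (2023) sample a point of a predicted cluster and remove the points farthest from it. Lemma 2.2 builds on these ideas. What it adds is a step size for which the error depends only on the true cluster, and the number of steps stays bounded as $\alpha\to1/2$.

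## 2 Our Algorithm and Theoretical Analysis

Section 2.1 states the algorithm and its guarantee, and Section 2.2 gives the proof.

### 2.1 Our Proposed Algorithm and Main Theorem

Each predicted cluster is processed in three stages.

1. **Sampling.** Draw a starting point, and compute a step size from the half of the cluster nearest to it.
2. **Candidate generation.** Take a fixed number of subgradient steps and keep all iterates.
3. **Center selection.** After several independent trials, keep the candidate of least cost on the predicted cluster.

> **Algorithm 1: Sample-and-Descend**
>
> **Input:** the partition $\tilde X_1,\dots,\tilde X_k$ and parameters $\eta,\delta\in(0,1)$.
>
> Set $L=\lceil160/\eta^3\rceil$. For each $i=1,\dots,k$, with $P=\tilde X_i$, $m=|P|$, and $C_i=\emptyset$:
>
> 1. Repeat $\lceil4\ln(k/\delta)\rceil$ times, independently:
>    - Sample $y\in P$ uniformly. Let $N$ consist of the $\lceil m/2\rceil$ points of $P$ nearest to $y$, breaking ties arbitrarily.
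>    - Set $s=\mathtt{Cost}(N,y)/m$ and $\lambda=\eta s/5$.
>    - Set $x_0=y$ and $x_{t+1}=x_t-\lambda g_P(x_t)$ for $0\le t<L$. Add $x_0,\dots,x_L$ to $C_i$.
> 2. Choose $\hat c_i\in C_i$ minimizing $\mathtt{Cost}(P,\cdot)$.
>
> **Output:** $\hat C=\{\hat c_1,\dots,\hat c_k\}$.

**Theorem 2.1.** *Let $\eta,\delta\in(0,1)$. On every instance with error rate $\alpha\in[0,1/2)$, Algorithm 1 runs in time $O(\eta^{-3}nd\log\frac k\delta)$ and, with probability at least $1-\delta$, returns centers satisfying*
$$\mathtt{Cost}(X,\hat C)\le\Big(1+\frac{4\alpha+\eta}{1-2\alpha}\Big)\mathtt{OPT}.$$

The time bound of Cheng et al. is finite only for $\alpha>0$. To recover their guarantee for such $\alpha$ and any $\epsilon\in(0,1)$, take $\eta=\alpha\epsilon$. Then $\eta^{-3}\le2^{O(1/(\alpha\epsilon)^4)}$, and
$$\frac{4\alpha+\alpha\epsilon}{1-2\alpha}=\frac{4\alpha-4\alpha^2+\epsilon\alpha(1-\alpha)}{(1-\alpha)(1-2\alpha)}<\frac{6\alpha-4\alpha^2+\epsilon\alpha}{(1-\alpha)(1-2\alpha)}.$$

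### 2.2 Proof of Theorem 2.1

Lemma 2.2 finds a candidate that serves the predicted cluster almost as well as $c_i^*$ does. Lemma 2.3 transfers this bound to the true cluster. Summing over the clusters then proves the theorem. We write $T_i=\tilde X_i\cap X_i^*$.

**Lemma 2.2.** *For each $i$, with probability at least $1-\delta/k$, some $q\in C_i$ satisfies*
$$\mathtt{Cost}(\tilde X_i,q)-\mathtt{Cost}(\tilde X_i,c_i^*)\le\eta\,\mathtt{OPT}_i .$$

*Proof.* Put $P=\tilde X_i$, $m=|P|$, $r=\mathtt{OPT}_i/m$, and
$$G(x)=\frac{\mathtt{Cost}(P,x)-\mathtt{Cost}(P,c_i^*)}{m}.$$
We need a candidate with $G(q)\le\eta r$.

We have $|T_i|>m/2$ and $\mathtt{Cost}(T_i,c_i^*)\le mr$. By Markov's inequality, at most $m/4$ points of $T_i$ are farther than $4r$ from $c_i^*$ (none are if $r=0$). So in each trial, with probability at least $1/4$,
$$D:=\|y-c_i^*\|\le4r.$$
The probability that this fails in all trials is at most $(3/4)^{4\ln(k/\delta)}\le\delta/k$. Fix a trial in which it holds.

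We first show that
$$G(y)/2\le s\le5r. \tag{1}$$
Since $|T_i|\ge|N|$ and $N$ consists of the points nearest to $y$,
$$ms\le\mathtt{Cost}(T_i,y)\le\mathtt{Cost}(T_i,c_i^*)+mD\le5mr,$$
which is the upper bound. For the lower bound, the triangle inequality gives
$$\|p-y\|-\|p-c_i^*\|\le\begin{cases}2\|p-y\|-D,&p\in N,\\ D,&p\in P\setminus N.\end{cases}$$
Summing over $P$ and using $|N|\ge|P\setminus N|$ yields $mG(y)\le2ms$.

Now suppose that $G(x_t)>\eta r$ for all $0\le t\le L$. As $x_0=y$, inequality (1) gives
$$\eta^2r/10<\lambda\le\eta r,$$
and in particular $r>0$. By Proposition 1.1, each step decreases $\|x_t-c_i^*\|^2$ by at least
$$2\lambda G(x_t)-\lambda^2\ge\lambda\eta r>\eta^3r^2/10 .$$
Hence $\|x_L-c_i^*\|^2<16r^2-L\eta^3r^2/10\le0$, a contradiction. ∎

The second lemma is deterministic and holds for an arbitrary center.

**Lemma 2.3.** *For each $i$ and every $x\in\mathbb R^d$,*
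$$(1-2\alpha)\,\mathtt{Cost}(X_i^*,x)\le(1+2\alpha)\,\mathtt{OPT}_i+\mathtt{Cost}(\tilde X_i,x)-\mathtt{Cost}(\tilde X_i,c_i^*).$$

*Proof.* Definition 1.1 gives
$$2|T_i|\ge(2-2\alpha)\max(|\tilde X_i|,|X_i^*|)\ge|\tilde X_i|+(1-2\alpha)|X_i^*|.$$
So the symmetric difference of $\tilde X_i$ and $X_i^*$ has size $|\tilde X_i|+|X_i^*|-2|T_i|\le2\alpha|X_i^*|$.

Let $h(p)=\|p-x\|-\|p-c_i^*\|$. For every $p$, the triangle inequality gives
$$|h(p)|\le\|x-c_i^*\|\le\|p-x\|+\|p-c_i^*\|.$$
Apply the first inequality on the symmetric difference, and sum the second over $X_i^*$:
$$\sum_{p\in X_i^*}h(p)-\sum_{p\in\tilde X_i}h(p)\le2\alpha|X_i^*|\,\|x-c_i^*\|\le2\alpha\big(\mathtt{Cost}(X_i^*,x)+\mathtt{OPT}_i\big).$$
The two sums on the left equal $\mathtt{Cost}(X_i^*,x)-\mathtt{OPT}_i$ and $\mathtt{Cost}(\tilde X_i,x)-\mathtt{Cost}(\tilde X_i,c_i^*)$. Rearranging proves the lemma. ∎

**Proof of Theorem 2.1.** By a union bound, with probability at least $1-\delta$ the conclusion of Lemma 2.2 holds for all $i$. It then holds with $q=\hat c_i$, because $\hat c_i$ has the least cost on $\tilde X_i$ among the candidates. Lemma 2.3 gives
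$$\mathtt{Cost}(X,\hat C)\le\sum_{i=1}^k\mathtt{Cost}(X_i^*,\hat c_i)\le\frac{1+2\alpha+\eta}{1-2\alpha}\,\mathtt{OPT},$$
which is the claimed ratio.

For the running time, consider a predicted cluster of size $m$. Finding $N$ takes $O(md)$ time, since an order statistic of $m$ numbers can be found in $O(m)$ time (Blum et al. 1973). Each descent step and each evaluation of a candidate also takes $O(md)$ time. There are $O(\eta^{-3}\log\frac k\delta)$ such operations per cluster, and the cluster sizes sum to $n$. ∎

## 3 Conclusion and Future Work

We have derived the guarantee of Cheng et al. (2026) from two elementary lemmas. The proof also answers their questions on removing the exponential dependence on $1/\epsilon$ and on improving the ratio without a large increase in running time. In fact, for $\alpha>0$, the choice $\eta=2\alpha$ gives the ratio $1+\frac{6\alpha-6\alpha^2}{(1-\alpha)(1-2\alpha)}$ in time $O(\alpha^{-3}nd\log\frac k\delta)$. This ratio is below theirs for every $\epsilon$.

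We have not evaluated the algorithm experimentally or optimized the factor $\eta^{-3}$. The starting point is the only random choice, and it would be interesting to find one deterministically in $O(nd)$ time.
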